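# Built-In Order and Arithmetic in Tuple-Independent Representations of Countable Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmeli, Grohe, Lindner and Standke (PODS 2021) studied the class $\mathsf{FO}(\mathsf{TI})$ of countable probabilistic databases that are first-order views of tuple-independent ones. They left open the effect of built-in relations such as an order. We prove that over the natural or the rational numbers, with active domain semantics,
$$\mathsf{FO}(\mathsf{TI})=\mathsf{FO}[<](\mathsf{TI})\subsetneq\mathsf{FO}[<,+](\mathsf{TI})\subsetneq\mathsf{FO}[<,+,\times](\mathsf{TI}).$$
The equality holds for every linear order on a countable universe and needs no assumption on the marginal probabilities. The first separation persists if the views without built-in relations may be arbitrary generic functions.

We also determine which countable o-minimal structures add representation power when their definable relations are built in. A structure that defines no group-interval adds none, and every other one adds at least the full power of addition. An o-minimal expansion of an ordered group adds more than that exactly if it defines a real closed field.

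## 1 Introduction

A probabilistic database (PDB) is a probability distribution on finite database instances. If attribute values come from an infinite domain, there may be infinitely many possible instances, and we need a way to describe their distribution. The standard way is to apply a first-order view to a *tuple-independent* PDB (TI-PDB), in which facts occur independently. All finite PDBs arise in this way [15], but some countable ones do not [11]. Carmeli, Grohe, Lindner and Standke [4] began a systematic study of the class $\mathsf{FO}(\mathsf{TI})$ of those that do. They showed that it is closed under first-order conditioning and contains all block-independent disjoint PDBs.

Their views can test data values only for equality. The domains that motivate infinite PDBs, such as counters, measurements and strings, come with an order and often with arithmetic. Views with built-in relations are therefore proposed in [4] as a subject for further work. The question is whether $\mathsf{FO}(\mathsf{TI})$ remains the right class once the structure of the domain is taken into account.

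We first show that order adds nothing. For any linear order on a countable universe, every $\mathsf{FO}[<]$-view of a TI-PDB has exactly the distribution of a plain first-order view of another TI-PDB (Theorem 5.1). For finite PDBs this is immediate, since the order can be stored in facts of probability 1. An infinite TI-PDB has no room for such a table, because its marginal probabilities must have a finite sum. Instead, we let each instance carry a proof of how its own elements are sorted. The same construction eliminates all comparisons $g(x)<h(y)$, for arbitrary functions $g$ and $h$.

Three summands behave differently. With the predicate $x+y+z=0$ we define a PDB that is not the image of a TI-PDB under *any* generic view (Theorem 3.1). Thus no generic query language, whatever its recursion or counting facilities, can replace built-in addition. Multiplication adds further power, which cannot be replaced by any inequalities $g_1(x_1)+\dots+g_k(x_k)>0$ (Theorem 3.4).

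These results extend to the countable o-minimal structures, with all definable relations built in (Theorem 6.3). O-minimality is the usual framework for databases over ordered numerical domains. Such a structure yields either exactly $\mathsf{FO}(\mathsf{TI})$ or at least everything that addition yields, and the first case occurs precisely if it defines no group-interval. For expansions of ordered groups, we also determine when the class of addition is exceeded.

**Related Work.** The closest work is [4], which builds on [11]. We use its conditioning theorem and refine its idea of cutting an instance into linked segments. Its necessary conditions concern instance sizes and the probability of covering a set of domain elements. These arguments apply equally to views with built-in relations, so they cannot give our separations.

For ordinary queries over o-minimal structures, see Benedikt and Libkin [3]. The division into trivial, linear and field-like behaviour is the trichotomy of Peterzil and Starchenko [14]. Walsberg shows that these dividing lines also govern trace definability, a non-probabilistic notion of encoding one structure in another [17, 18]. Our Theorem 5.6 is a probabilistic counterpart of such encodings.

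Several of our tools are classical: alphabetic codes [10], colour coding [1], a generalized Hölder inequality [8], and codes on graphs of large girth [16]. Certifying a comparison by the first differing bit is standard in communication complexity. Chattopadhyay, Lovett and Vinyals [5] used the integer inner product as a hard function for equality oracles. Lemma 3.5 is a weighted relative of the Zarankiewicz bound for semilinear graphs of Basit et al. [2].

**Paper Outline.** Section 2 fixes the notation. Section 3 proves the two separations. Section 4 develops a tool for building representations, which Section 5 uses to eliminate order and to compare different forms of addition. Section 6 derives the classification, and Section 7 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary.

### 2.1 Probabilistic Databases

The universe $\mathbb U$ is countably infinite. An *instance* $D$ is a finite set of facts over a finite schema, and $\operatorname{adom}(D)$ is the set of elements occurring in it. A *PDB* is a probability distribution on the instances of one schema. Its *worlds* are the instances of positive probability.

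In a *TI-PDB*, facts $f$ occur independently with probabilities $p_f$, where necessarily $\lambda=\sum_fp_f<\infty$ [11]. A fact is *certain* if $p_f=1$ and *uncertain* if $0<p_f<1$. There are finitely many certain facts, and the *odds* $w_f=p_f/(1-p_f)$ of the uncertain facts are summable. A world consists of the certain facts and any finite set $S$ of uncertain facts. Its probability is $Z\prod_{f\in S}w_f$ for a constant $Z\in(0,1]$. Conversely, all summable odds define a TI-PDB. A random world $J$ satisfies
$$\mathrm E\,2^{|J|}=\prod_f(1+p_f)\le e^\lambda,\qquad\text{and hence}\qquad\Pr(|J|>T)\le e^\lambda2^{-T}.\tag{1}$$

We freely store auxiliary objects, such as numbers, strings and names, in attributes. Each kind of object is coded injectively in $\mathbb U$.

### 2.2 Views and Built-In Relations

A *view* is a function from instances to instances. A view $V$ is *generic* if there is a finite $C\subseteq\mathbb U$ such that $V(\pi J)=\pi V(J)$ for all permutations $\pi$ of $\mathbb U$ that fix $C$ pointwise. As instances are finite, this implies $\operatorname{adom}(V(J))\subseteq\operatorname{adom}(J)\cup C$.

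Let $\mathcal R$ be a set of relations on $\mathbb U$. An *$\mathsf{FO}[\mathcal R]$-view* is given by first-order formulas that may use constants and relations from $\mathcal R$. As in [4], all variables range over the active domain of the input together with the constants. We write $\mathsf{FO}[\mathcal R](\mathsf{TI})$ for the class of images of TI-PDBs under these views, and omit $\mathcal R$ if it is empty. The $\mathsf{FO}[\mathcal R]$-views are closed under composition, and $\mathsf{FO}$-views are generic.

**Theorem 2.1** ([4, Theorem 4.1]). *Conditioning a TI-PDB on an $\mathsf{FO}$-sentence of positive probability and then applying an $\mathsf{FO}$-view yields a PDB in $\mathsf{FO}(\mathsf{TI})$.*

**Definition 2.2.** A *test of width $k$* is a condition
$$g_1(x_1)+\dots+g_k(x_k)>0,$$
where the $g_i$ are arbitrary maps from $\mathbb U$ to an ordered abelian group. A relation is *additive* if it is a Boolean combination of tests. It is *order-like* if tests of width 2 suffice. The set of additive relations is denoted $\mathsf{Add}$.

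Finitely many tests can be assumed to use the same group, by taking a lexicographic product. Every countable linear order embeds into $\mathbb Q$, so every comparison $g(x)<h(y)$ in a linear order is a test of width 2. In particular, linear orders, unary relations, equivalence relations and graphs of unary functions are order-like.

### 2.3 Alphabetic Codes

The following construction is that of Gilbert and Moore [10].

**Lemma 2.3.** *Let $(P,\prec)$ be a countable linear order with positive weights $\mu(x)$ of finite sum $\Lambda$. Its elements can be given infinite binary strings as* codes *such that:*

1. *$x\prec y$ if and only if the code of $x$ is lexicographically smaller than that of $y$.*
2. *For every $d$, the pairs $x\ne y$ whose codes agree on the first $d$ bits satisfy $\sum\mu(x)\mu(y)\le4\Lambda^22^{-d}$.*

*Proof.* Assume $\Lambda=1$. Give $x$ the interval of length $\mu(x)$ that starts at $\sum_{y\prec x}\mu(y)$. These intervals have disjoint interiors and are arranged according to $\prec$. The code of $x$ is the binary expansion of the midpoint $\theta(x)$, chosen not to end in ones. This gives (1).

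If the codes of $x\ne y$ agree on $d$ bits, then $\mu(y)/2\le|\theta(x)-\theta(y)|<2^{-d}$. So the interval of $y$ lies within distance $2\cdot2^{-d}$ of $\theta(x)$. For fixed $x$, these $y$ therefore have total weight at most $4\cdot2^{-d}$. ∎

The *depth* of a pair $x\ne y$ is the length of the longest common prefix of their codes.

## 3 Limitations of Generic and Additive Views

Both separations use PDBs whose worlds are the solutions of sparse systems of equations. We introduce these first.

### 3.1 Equation Systems as Probabilistic Databases

For every integer $\gamma\ge1$, fix a finite connected bipartite graph $G_\gamma$ of girth greater than $\gamma$ whose left vertices have degree 4 and whose right vertices have degree 3. Such graphs exist [9]. If $G_\gamma$ has $n$ left vertices, then it has $m=4n$ edges and $7n/3$ vertices.

A *level* is a pair $(\gamma,q)$ with $q=2^j$ and $j\ge1$. Each level has two systems.

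- **The sum system.** The variables are the left vertices. A value of $v$ assigns integers from $[-q,q]$ with sum 0 to the four edges at $v$. For each right vertex, there is a constraint that its three edges have sum 0.
- **The product system.** The variables are all vertices. A value of $v$ assigns a vector from $[q]^{60}$ to each edge at $v$. For each edge, there is a constraint that its two vectors have inner product $\tau_q$. Here $\tau_q$ is a most frequent value of the inner product on $[q]^{60}\times[q]^{60}$.

In either system, let $A_v$ be the set of values of $v$, and let $N=\prod_v|A_v|$.

For each of the two kinds of system, we form a TI-PDB with one fact for every level, variable $v$ and value $a\in A_v$. The odds of this fact are $2^{-\gamma}j^{-2}/(3n|A_v|)$, and these are summable. The fact stores a unique *identifier*, its level and the name of $v$. For each constraint involving $v$, it also stores the name of the constraint, the role of $v$ in it, the numbers contributed by $a$, and the right-hand side. Repeating a constraint where necessary makes the arity uniform.

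Consider the view that checks the following:

- All facts have the same level, and no variable occurs twice.
- Every constraint that is named in the instance has all its roles filled and is satisfied.

If the checks succeed, the view returns the set of identifiers. Otherwise it returns $\emptyset$. It is first-order with one built-in relation, namely $x+y+z=0$ or $\sum_{i\le60}x_iy_i=z$. We call the resulting PDBs $\mathcal D_{\rm sum}$ and $\mathcal D_{\rm prod}$.

Since $G_\gamma$ is connected, their nonempty worlds correspond exactly to the solutions of the systems, and we identify the two. For fixed $\gamma$ and $q\to\infty$, each solution $D$ of level $(\gamma,q)$ satisfies
$$q^{-o(1)}/N\le\Pr(D)\le1/N.\tag{2}$$

### 3.2 Generic Views

**Theorem 3.1.** *The PDB $\mathcal D_{\rm sum}\in\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$ is not the image of any TI-PDB under any generic view.*

The idea is that a generic view can coordinate two facts only through elements that they share. If the output worlds are far apart, the shared elements must determine the output. But a shared element has to be drawn twice. This bounds the sum of the *square roots* of the probabilities.

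Let $\mathcal D=V(\mathcal J)$, where $\mathcal J$ is a TI-PDB of arity at most $r\ge1$ and $V$ is generic with a single unary output relation. We regard the worlds of $\mathcal D$ as subsets of $\mathbb U$. Let $C$ witness genericity and contain all elements of certain facts. Call a world $D$ *isolated* if $D\cap C=\emptyset$ and no other world $D'$ satisfies $|D'|=|D|$ and $|D\setminus D'|\le r$.

**Lemma 3.2.** *For every $n\ge1$ there is a constant $c_n$ such that every finite nonempty set $\mathcal W$ of isolated $n$-element worlds satisfies*
$$\sum_{D\in\mathcal W}\sqrt{\Pr(D)}\le c_n(1+\log|\mathcal W|)^{rn}.$$

*Proof.* Constants may depend on $\mathcal J$, $C$ and $n$. Let $T=1+\lceil\log|\mathcal W|\rceil$ and $P_T(D)=\Pr(V(J)=D,\ |J|\le T)$. By Cauchy–Schwarz and (1),
$$\sum_{D\in\mathcal W}\sqrt{\Pr(D)-P_T(D)}\le\sqrt{|\mathcal W|e^\lambda2^{-T}}=O(1).$$
It therefore suffices to bound $\sum_D\sqrt{P_T(D)}$.

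For every world $J$ with $|J|\le T$ and $V(J)\in\mathcal W$, choose a *core*: a minimal list $f_1,\dots,f_t$ of facts of $J$ that together contain all elements of $V(J)$. Then $t\le n$, and all core facts are uncertain. We classify the elements of the core.

- An element is *external* if it lies in $C$ or occurs in a fact of $J$ outside the core.
- It is *private* if it is not external and occurs in only one core fact.
- It is *shared* if it is not private.

The *shape* of $J$ records the relation symbols of the core, the equalities between its positions, and which positions hold external elements, private elements and elements of $V(J)$. There are $O(1)$ shapes.

Colour the elements of $\mathbb U\setminus C$ independently. Each colour in $[n]$ has probability $1/(2nT)$, and colour 0 takes the remaining probability. Elements of $C$ get colour 0. Call $J$ *well coloured* if the private elements of each $f_i$ have colour $i$ and all other elements of $J$ have colour 0. This has probability at least
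$$(2nT)^{-rn}\Bigl(1-\frac1{2T}\Bigr)^{rT}\ge(2nT)^{-rn}2^{-r}=:\kappa.$$
For a shape $\sigma$ and a colouring $\chi$, let $\mu_{\sigma,\chi}(D)$ be the total probability of the well coloured worlds of shape $\sigma$ with image $D$.

**Claim 3.3.** *We have $\sum_D\sqrt{\mu_{\sigma,\chi}(D)}=O(1)$, uniformly in $\sigma$, $\chi$ and $\mathcal W$.*

*Proof.* We first show that the tuple $s$ of shared elements determines the image. Let $J$ and $J'$ be well coloured worlds of shape $\sigma$ with the same $s$. Denote their images by $D,D'$ and their cores by $(f_i),(f'_i)$.

Fix $i$. The facts $f_i$ and $f_i'$ have the same equality pattern and differ only in elements of colour $i$. So a permutation $\pi$ that moves only elements of colour $i$ maps $f_i$ to $f'_i$. It fixes $C$ and all other facts of $J$. Hence $\pi J=(J\setminus\{f_i\})\cup\{f'_i\}$ is a world of $\mathcal J$, and $\pi D$ is a world of $\mathcal D$. At most $r$ elements of $D$ are moved, so $\pi D=D$ by isolation.

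The elements of colour $i$ in $\pi D$ are the entries of $f_i'$ at its private output positions. These are also the elements of colour $i$ in $D'$. Thus $D$ and $D'$ agree on every nonzero colour. Their elements of colour 0 are determined by $\sigma$ and $s$, so $D=D'$.

Let $\nu(s)$ be the total probability of the well coloured worlds of shape $\sigma$ with shared tuple $s$. We have shown that $\sum_D\sqrt{\mu_{\sigma,\chi}(D)}\le\sum_s\sqrt{\nu(s)}$.

For $i\in[t]$, let $h_i(s)$ be the sum of the odds of all uncertain facts that have the relation symbol of $f_i$ and agree with $s$ on the shared positions of $f_i$. Let $h_0(s)$ be the probability that all external entries of $s$ lie in $\operatorname{adom}(J_0)\cup C$, for a random world $J_0$. Removing the core from $J$ leaves a world $J_0$ with $\Pr(J)=\Pr(J_0)\prod_iw_{f_i}$. Therefore
$$\nu(s)\le h_0(s)h_1(s)\cdots h_t(s).$$

Regard each $h_i$ as a function of only those coordinates of $s$ that its definition mentions, and let $\|h_i\|_1$ be its sum over them. For $i\ge1$, we have $\|h_i\|_1\le\sum_fw_f$. Moreover, $\|h_0\|_1\le\mathrm E(r|J_0|+|C|+1)^{rn}$, which is finite by (1).

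Every coordinate of $s$ occurs in at least two of the functions $h_0,\dots,h_t$. This implies
$$\sum_s\prod_{i=0}^t\sqrt{h_i(s)}\le\prod_{i=0}^t\sqrt{\|h_i\|_1}=O(1)$$
(cf. [8]). Indeed, we can sum out one coordinate at a time. If it occurs in $k\ge2$ factors, we apply Hölder's inequality with all exponents $k$, followed by $\|\cdot\|_k\le\|\cdot\|_2$. ◁

Since $\mu_{\sigma,\chi}(D)\le P_T(D)$, we have $\sqrt{\mu_{\sigma,\chi}(D)}\ge\mu_{\sigma,\chi}(D)/\sqrt{P_T(D)}$ whenever $P_T(D)>0$. Also, $\mathrm E_\chi\sum_\sigma\mu_{\sigma,\chi}(D)\ge\kappa P_T(D)$. The claim now gives $\kappa\sum_D\sqrt{P_T(D)}=O(1)$. ∎

*Proof of Theorem 3.1.* Suppose that $\mathcal D_{\rm sum}=V(\mathcal J)$, with $r$ and $C$ as above. Fix $\gamma=2r$, and let $\mathcal W$ be the set of solutions of level $(\gamma,q)$. For large $q$, their identifiers avoid $C$.

The difference of two distinct solutions is a nonzero edge labelling with sum 0 at every vertex. Its support has no vertex of degree 1 and hence contains a cycle. So the solutions differ at more than $r$ left vertices. Solutions of different levels are disjoint, and $n>r$. Thus all worlds in $\mathcal W$ are isolated.

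A spanning tree of $G_\gamma$ has $c=4n-7n/3+1>5n/3$ fundamental cycles. Label each of them alternately with $+1$ and $-1$. The combinations of these labellings with integer coefficients in $[0,q/c]$ are distinct solutions, so $|\mathcal W|\ge(q/c)^c$. Since $N\le(2q+1)^{3n}$, inequality (2) gives
$$\sum_{D\in\mathcal W}\sqrt{\Pr(D)}\ge q^{5n/3-3n/2-o(1)}=q^{n/6-o(1)}.$$
Lemma 3.2 bounds this sum by $O((\log q)^{rn})$, a contradiction. ∎

### 3.3 Additive Views

**Theorem 3.4.** $\mathcal D_{\rm prod}\notin\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$.

Here we split the core into two halves. Across such a split, every test is a comparison. We then use that a set defined by few comparisons is light unless it contains a heavy rectangle. For weighted sets $\mathcal X$ and $\mathcal Y$, the weight of a pair $(X,Y)$ is $w(X)w(Y)$.

**Lemma 3.5.** *Let $\mathcal X$ and $\mathcal Y$ be disjoint countable sets with positive weights of total sum at most $\Lambda$. Let $K\subseteq\mathcal X\times\mathcal Y$ be defined by a conjunction of $s$ comparisons $a(X)>b(Y)$ or $a(X)\le b(Y)$, where $a,b$ map to a linear order. If every rectangle $A\times B\subseteq K$ has weight at most $\varepsilon$, then for every integer $T\ge1$,*
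$$w(K)\le T^s\Lambda\sqrt\varepsilon+4s\Lambda^22^{-T}.$$

*Proof.* Sorting by value and breaking ties suitably gives linear orders $\prec_1,\dots,\prec_s$ on $\mathcal X\cup\mathcal Y$ such that the $i$th comparison says $X\prec_iY$. Apply Lemma 2.3 to each order. The pairs of depth at least $T$ in some order have weight at most $4s\Lambda^22^{-T}$.

Now fix depths $d_1,\dots,d_s<T$. For strings $z=(z_1,\dots,z_s)$ of these lengths, let $A_z$ contain the $X$ whose $i$th code begins with $z_i0$ for all $i$. Define $B_z\subseteq\mathcal Y$ likewise, with $z_i1$. The pairs in $K$ with the given depths form the union of the rectangles $A_z\times B_z$. The $A_z$ are pairwise disjoint, and so are the $B_z$. By Cauchy–Schwarz,
$$\sum_zw(A_z)w(B_z)\le\sqrt\varepsilon\sum_z\sqrt{w(A_z)w(B_z)}\le\Lambda\sqrt\varepsilon.$$
There are $T^s$ choices of depths. ∎

*Proof of Theorem 3.4.* Suppose that $\mathcal D_{\rm prod}=V(\mathcal J)$ for an $\mathsf{FO}[\mathsf{Add}]$-view $V$ and a TI-PDB $\mathcal J$ of arity at most $r\ge1$. Let $C$ consist of the constants of $V$ and the elements of certain facts. Fix $\gamma=r$, and let $q$ be so large that the identifiers of level $(\gamma,q)$ avoid $C$. Implicit constants are independent of $q$.

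The inner product takes at most $60q^2$ values, so this level has at least $N(60q^2)^{-m}$ solutions. By (2), their total probability is at least $q^{-2m-o(1)}$. We show that it is at most $q^{-3m+o(1)}$.

*Splitting the core.* For each world $J$ whose image is a solution of this level, choose a core as before. For every vertex, designate one position of the core that holds its identifier. Each core fact is designated for at most $r$ vertices, and these induce a forest. So at least $4n-7n/3=5n/3$ edges join vertices of different core facts.

A random bipartition of the core cuts half of these edges on average. Hence we can split the core into tuples $X$ and $Y$ such that at least $5n/6\ge m/5$ edges are *cut*. The *shape* of $J$ now records the relation symbols, the designated positions and the split. There are $O(1)$ shapes, so it suffices to treat one.

Let $\mathcal X$ be the set of all tuples of uncertain facts that have the relation symbols prescribed for $X$ and carry, at each designated position, an identifier of this level for the right vertex. Let $w(X)$ be the product of the odds in $X$. Each $X\in\mathcal X$ determines an assignment $x(X)$ to the vertices on its side of the cut. Let $N_1$ be the number of all assignments to these vertices. Define $\mathcal Y$, $y(Y)$ and $N_2$ in the same way. Then $N_1N_2=N$, and $\mathcal X$ and $\mathcal Y$ have weight $O(1)$.

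*Discarding exceptional worlds.* Call $x$ *heavy* if the tuples $X$ with $x(X)=x$ have total weight above $q^{3m}/N_1$. Define heavy $y$ likewise, with $N_2$. Only $O(Nq^{-3m})$ assignments have a heavy half. By (2), the solutions among them have probability $O(q^{-3m})$. We may thus delete all tuples with heavy assignments from $\mathcal X$ and $\mathcal Y$. By (1), we may also ignore worlds with more than $T=3m\log q$ facts.

Fix a world $J_0$ with at most $T$ facts. Let $E\subseteq\mathcal X\times\mathcal Y$ be the set of pairs that occur as the split core of a world $J$ of our shape whose remaining facts form $J_0$. Such a world has probability $\Pr(J_0)w(X)w(Y)$. It therefore remains to prove, uniformly in $J_0$, that
$$w(E)\le q^{-3m}T^{O(1)}.\tag{3}$$

*Types.* We count equality among the tests of $V$, using an injection $\mathbb U\to\mathbb Q$. The *type* of $(X,Y)\in\mathcal X\times\mathcal Y$ records the outcome of every test when its variables are replaced by positions of $X$, positions of $Y$, or elements of $\operatorname{adom}(J_0)\cup C$.

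Each of these conditions has the form $a(X)+b(Y)>c$. There are $O(1)$ pairs of functions $(a,b)$ and $T^{O(1)}$ thresholds $c$. For each $(a,b)$, the type specifies between which consecutive thresholds $a(X)+b(Y)$ lies. So there are $T^{O(1)}$ types, and the pairs of one type form a set $K$ defined by $O(1)$ comparisons.

Suppose that $K$ contains a pair $(X,Y)\in E$, belonging to the world $J$, and let $(X',Y')\in K$. Consider the map that fixes $\operatorname{adom}(J_0)\cup C$ and sends the entries of $(X,Y)$ to the corresponding entries of $(X',Y')$. It is an isomorphism from $J$ to $J'=J_0\cup X'\cup Y'$ that preserves all tests and constants. Hence $V(J')$ is the set of designated identifiers of $(X',Y')$. Since $J'$ is a world of $\mathcal J$, the assignment $(x(X'),y(Y'))$ is a solution.

*Rectangles.* Let $A\times B$ be a nonempty rectangle in such a set $K$. For a cut edge, let $P,Q\subseteq[q]^{60}$ be the sets of vectors that $x(A)$ and $y(B)$ assign to it. The inner product is constant on $P\times Q$. So the affine hulls of $P$ and $Q$ have orthogonal directions, and their dimensions sum to at most 60.

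An affine space of dimension $e$ has at most $q^e$ points in $[q]^{60}$. Therefore $|P||Q|\le q^{60}$, out of $q^{120}$ possible pairs. As at least $m/5$ edges are cut, $|x(A)||y(B)|\le Nq^{-12m}$. None of these assignments is heavy, so $w(A)w(B)\le q^{-6m}$.

Lemma 3.5 gives $w(K)\le q^{-3m}T^{O(1)}$. Summing over the types that meet $E$ proves (3). ∎

## 4 Size-Aware Representations

We turn to positive results. Theorem 2.1 allows us to work with weights in place of probabilities.

A *weighting* maps instances to nonnegative reals. We call a weighting $W$ *representable* if there are a set $H$ of facts with summable positive weights $w_f$, an $\mathsf{FO}$-sentence $\varphi$ and an $\mathsf{FO}$-view $\Phi$ such that
$$W(D)=\sum_{\substack{J\subseteq H\text{ finite}\\J\models\varphi,\ \Phi(J)=D}}\ \prod_{f\in J}w_f.$$
Representable weightings are closed under restriction to an $\mathsf{FO}$-sentence and under images by $\mathsf{FO}$-views. Reading the weights as odds, Theorem 2.1 shows that normalizing a nonzero representable weighting gives a PDB in $\mathsf{FO}(\mathsf{TI})$.

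The next lemma lets the available facts and their weights depend on the size of the instance. It allows two kinds of facts, which are counted separately. We call these facts *items*.

**Lemma 4.1.** *Fix two disjoint schemas and a constant $c\ge1$. For each $\nu=(\nu_1,\nu_2)\in\mathbb N^2\setminus\{(0,0)\}$, suppose we are given:*

- *sets $X^1_\nu$ and $X^2_\nu$ of items over the first schema, with positive weights of total sum at most $c$, all these sets being pairwise disjoint;*
- *an instance $T_\nu$ over the second schema with at most $c(\nu_1+\nu_2)$ facts.*

*Whenever $S_i\subseteq X^i_\nu$ and $|S_i|=\nu_i$ for $i=1,2$, give $S_1\cup S_2\cup T_\nu$ the product of the weights of its items. Give $\emptyset$ weight 1 and all other instances weight 0. This weighting is representable.*

As in [4, Lemma 5.1], we store an instance as a chain of segments. We additionally admit every ordering of the items. The resulting factorial pays for storing $\nu$ in each segment.

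*Proof.* Let $u=\nu_1+\nu_2$ and $m=\lceil u/8\rceil$. Consider lists of $\nu_1$ items from $X^1_\nu$ followed by $\nu_2$ items from $X^2_\nu$. Cut the $u$ list positions into $m$ blocks of length at most 8. Divide $T_\nu$ into $m$ parts of size at most $8c+1$.

For every $\nu$, every $j\in[m]$ and every way of filling the $j$th block with items of the right kinds, introduce one fact, called a *segment*. It stores $\nu$, $j$, $j+1$, flags for $j=1$ and $j=m$, the items, and the $j$th part of $T_\nu$. After padding, all segments have the same arity. The weight of a segment is $(\nu_1!\nu_2!)^{-1/m}$ times the product of the weights of its items.

We have $\nu_1!\nu_2!\ge u!/2^u\ge(u/2e)^u$. For $u\ge8$, we also have $u/m\ge4$. So the segments with a given $u\ge8$ have total weight at most
$$(u+1)\,u\,c^8\,(2e/u)^4=O(u^{-2}).$$
Those with $u<8$ have finite total weight as well. Hence the weights are summable.

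The sentence $\varphi$ accepts the empty instance. Otherwise, it requires that all segments have the same $\nu$ and distinct $j$, that a first segment is present, that every segment not flagged as last has a successor, and that no item occurs twice. Its models with parameter $\nu$ correspond bijectively to the lists without repetitions. The view $\Phi$ unpacks the items and $T_\nu$. Each pair $(S_1,S_2)$ arises from exactly $\nu_1!\nu_2!$ lists, which cancels the $m$ additional factors. ∎

When applying the lemma, we always store $\nu$ and the kind in each item, which ensures disjointness. More generally, an item may store any bounded number of values that are *functions of that item and $\nu$*. Such attributes do not affect the weights.

## 5 Power of Representations

Both theorems of this section start with the same preparation. Let $\Phi$ be a view on a TI-PDB $\mathcal I$. For each constant of $\Phi$, add a certain fact in a new relation, so that the constants belong to the active domain. Write all facts of positive probability as tuples of one length, recording their relation symbols and arguments, and let $F$ be the set of these tuples. Let $w_f$ be the odds of $f$ if $f$ is uncertain, and 1 if it is certain.

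Restrict the weighting $S\mapsto\prod_{f\in S}w_f$ to the finite sets $S\subseteq F$ that contain all certain facts. This is a first-order condition, and the result is the distribution of $\mathcal I$ up to a constant factor. So it suffices to represent this weighting with enough additional information to evaluate the built-in relations on $S$.

### 5.1 Eliminating Order

**Theorem 5.1.** *If all relations in $\mathcal R$ are order-like, then $\mathsf{FO}[\mathcal R](\mathsf{TI})=\mathsf{FO}(\mathsf{TI})$.*

The theorem rests on the following lemma. We call the elements of $F\times[k]$ *points*, and say that $(f,i)$ belongs to the fact $f$.

**Lemma 5.2.** *Let $F$ be a set of tuples of one length with summable positive weights $w_f$, let $k\ge1$, and let $\prec$ be a linear order on $F\times[k]$. For finite $S\subseteq F$, let $\operatorname{Ord}(S)$ consist of $S$ and the relations*
$$\{(f,f')\in S^2:(f,i)\prec(f',j)\}\qquad(i,j\in[k]).$$
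*The weighting that gives each $\operatorname{Ord}(S)$ the weight $\prod_{f\in S}w_f$ is representable.*

We describe the idea before the proof. If $|S|=n$, then $O(\log n)$ bits of the alphabetic codes can be compared with a table of size $O(n)$. Consecutive points that agree on these bits must guess where their codes split, and summing over such guesses costs weight. However, agreement on $d$ bits is rare, with weight $O(2^{-d})$. If we put the two facts concerned into a single item, we can thus afford to increase its weight substantially. A greedy matching decides which facts are joined, and each joined pair pays for the guesses next to it.

*Proof.* Apply Lemma 2.3 to the points, with weights $\mu(f,i)=w_f$. Implicit constants depend only on $k$ and $\sum_fw_f$. For $n\ge1$, let
$$\Delta=8k^2\lceil\log(n+1)\rceil.$$
The *bucket* of a point is the string of the first $\Delta$ bits of its code.

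*The canonical annotation.* Let $|S|=n$, and consider the points of $S\times[k]$. The *rank* of a point is the number of points before it in its bucket. A *link* is a pair $x\prec y$ of consecutive points that lie in the same bucket and belong to different facts. Its depth is at least $\Delta$. Every point has a left and a right *slot*, and the link occupies the right slot of $x$ and the left slot of $y$.

Links of greater depth have higher *priority*. Ties are broken by the order of the left points. We assign statuses by two rules.

- **(R1)** A link is *selected* if and only if no link of higher priority that shares a fact with it is selected. Both slots of a selected link have the status *selected*.
- **(R2)** If a link is not selected, one of its slots is *paying* and the other is *paid*. The slot at its left point is paying if the fact of that point lies on a selected link of higher priority. Otherwise, the slot at its right point is paying.

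By induction on priority, these rules have exactly one solution. The selected links form a matching on $S$. A fact with a paying slot lies on a selected link whose depth is at least that of the link in the paying slot.

*Items.* A *record* for size $n$ consists of a fact $f\in F$, a number in $\{0,\dots,kn-1\}$ for each of its points as the claimed rank, and an entry for each of its $2k$ slots. An entry is either empty or consists of a depth $d\ge\Delta$ and a status. The weight of the record is $w_f$, multiplied by $2^{d/(8k)}$ for each paying slot of depth $d$ and by $2^{-d/(8k)}$ for each paid slot of depth $d$.

Given $\nu$, put $n=\nu_1+2\nu_2$ and define the items as follows.

- An item of $X^1_\nu$ is a record whose nonempty slots are all paid. If all its slots are empty, its ranks must be less than $k$.
- An item of $X^2_\nu$ is an ordered pair of records of distinct facts, each with exactly one selected slot. These are a right slot in the first record and a left slot in the second. They have the same depth $d$, and the codes of their points agree on the first $d$ bits. All paying slots have depth at most $d$. The weight of the item is the product of the weights of its records.

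**Claim 5.3.** *The total weight of $X^1_\nu\cup X^2_\nu$ is $O(1)$, uniformly in $\nu$.*

*Proof.* Summing the factor of a paid slot over all depths gives
$$\sigma=\sum_{d\ge\Delta}2^{-d/(8k)}=O(n^{-k}).$$
So the weight of $X^1_\nu$ is at most
$$\Bigl(\sum_fw_f\Bigr)\Bigl(k^k+(kn)^k\bigl((1+\sigma)^{2k}-1\bigr)\Bigr)=O(1).$$

For $X^2_\nu$, fix the selected depth $d$. By Lemma 2.3, the choice of the two facts and their selected points contributes $O(2^{-d})$. There are at most $(kn)^{2k}$ choices of ranks. Each of the fewer than $4k$ other slots contributes at most $1+\sigma+\sum_{t\le d}2^{t/(8k)}=O(2^{d/(8k)})$. The total is therefore
$$\sum_{d\ge\Delta}O\bigl(n^{2k}2^{-d/2}\bigr)=O\bigl(n^{2k-4k^2}\bigr)=O(1).\qquad◁$$

The canonical annotation of $S$ yields a *canonical set of items*, with one pair for each selected link and one single record for each unmatched fact. These are valid items. For the rank restriction, note that a fact without links shares no bucket with another fact, so its ranks are less than $k$. The two factors of each unselected link cancel. Hence the canonical set has weight exactly $\prod_{f\in S}w_f$.

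*Attributes.* The *key* of a point in a record is $b\cdot kn+\rho$, where $b$ is its bucket read as a binary number and $\rho$ is its claimed rank. Keys are bounded by $(n+1)^{O(1)}$, so they have boundedly many digits in base $B=\lceil\sqrt{n+1}\rceil$. Let $T_\nu$ be the order relation on the $B$ digits. It has $O(\nu_1+\nu_2)$ facts.

For each of its records, an item stores:

- the fact and the order $\prec$ among its $k$ points;
- for each point, its bucket, the numbers $\rho$ and $\rho+1$, and the digits of its key;
- for each nonempty slot, its status, the first $d$ bits of the code of its point as one string, and the next bit, where $d$ is the depth entered in the slot;
- the outcomes of all comparisons between the depths of its slots.

These are boundedly many functions of the item and $\nu$. Lemma 4.1 applies, and it remains to single out the canonical sets.

**Claim 5.4.** *There is an $\mathsf{FO}$-sentence that holds in an instance $S_1\cup S_2\cup T_\nu$ from Lemma 4.1 if and only if its items are the canonical set of some $S\subseteq F$.*

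*Proof.* Using $T_\nu$, a first-order formula can compare keys. The sentence states the following.

1. No fact occurs in two items.
2. Distinct points have distinct keys. Every point of nonzero claimed rank $\rho$ has a point of claimed rank $\rho-1$ in its bucket.
3. Let $x,y$ be consecutive in the order of keys and lie in the same bucket. If they belong to one fact, its record says that $x\prec y$. Otherwise, the right slot of $x$ and the left slot of $y$ are nonempty, store the same string, and have next bits 0 and 1, respectively. All slots not covered by this requirement are empty.
4. The statuses obey (R1) and (R2).
5. Two records form an item exactly if a selected link joins them.

The canonical set satisfies these conditions. Conversely, (1) implies that the records describe a set $S$ of $\nu_1+2\nu_2=n$ facts.

Let $x,y$ be consecutive in the order of keys. If their buckets differ, then $x\prec y$ by Lemma 2.3. If their buckets agree, then $x\prec y$ by (3). So the order of keys is $\prec$. By (2), the claimed ranks are correct. By (3), the nonempty slots are exactly those of the links, and they carry the correct depths.

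Two links that share a fact both occupy a slot of its record. Their priorities can therefore be compared using the stored depth comparisons and the order of keys. Thus (4) is first-order, and it forces the canonical statuses. Finally, (5) forces the canonical grouping into items. ◁

Restrict the weighting of Lemma 4.1 to this sentence, keeping the empty instance. Each $S$ then occurs exactly once, with weight $\prod_{f\in S}w_f$. An $\mathsf{FO}$-view recovers $\operatorname{Ord}(S)$ by comparing keys. ∎

*Proof of Theorem 5.1.* Let $\Phi$ be an $\mathsf{FO}[\mathcal R]$-view on a TI-PDB, prepared as above. Its tests can be written as $g(x)<h(y)$, with $g,h$ from a finite set $G$ of maps into one linear order.

Give each fact a point for each argument position and each $g\in G$, adding dummy points so that all facts have the same number $k\ge1$. The *value* of a point is $g(x)$, where $x$ is the argument concerned. We append these values to the tuple of the fact. Order the points by value, breaking ties by a fixed enumeration, and apply Lemma 5.2.

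For $x,y$ in the active domain, $g(x)<h(y)$ holds exactly if there are points for $(x,g)$ and $(y,h)$ such that their stored values differ and the first precedes the second. This is first-order over $\operatorname{Ord}(S)$. Substitute it into $\Phi$ and relativize all variables to the original active domain. The result is an $\mathsf{FO}$-view with the same output. ∎

**Corollary 5.5.** *If all relations in $\mathcal R$ are order-like, then $\mathsf{FO}(\mathsf{TI})$ is closed under $\mathsf{FO}[\mathcal R]$-views and under conditioning on $\mathsf{FO}[\mathcal R]$-sentences of positive probability.*

*Proof.* For views, compose and apply Theorem 5.1. For conditioning, use a view to add a flag for the truth of the sentence. Then condition on the flag and remove it, using Theorem 2.1. ∎

### 5.2 Simulating Additive Relations

Additive relations may involve arbitrary maps into arbitrary ordered abelian groups. We now show that the ability to add finitely many numbers at a time suffices to simulate all of them.

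Call $\mathcal R$ *summing* if for every $t\ge1$ it contains a relation $\Sigma_t$ with the following property. For every $q$, there are $e_0,\dots,e_{tq}\in\mathbb U$ such that for all $0\le i_1,\dots,i_t\le q$ and $0\le j\le tq$,
$$\Sigma_t(e_{i_1},\dots,e_{i_t},e_j)\iff i_1+\dots+i_t>j.$$

**Theorem 5.6.** *If $\mathcal R$ is summing, then $\mathsf{FO}[\mathsf{Add}](\mathsf{TI})\subseteq\mathsf{FO}[\mathcal R](\mathsf{TI})$.*

Any finite set of facts can be labelled so that $\Sigma_t$ evaluates the tests. There need not be one labelling that works for all facts. The next lemma lets the facts of an instance agree on which labelling to use.

**Lemma 5.7.** *Let $F$ be a set of tuples of one length with summable positive weights $w_f$. Fix $s$, and let a labelling $L_{F'}\colon F'\to\mathbb U^s$ be given for each finite $F'\subseteq F$. One can choose, for each finite $S\subseteq F$, a finite set $F(S)$ with $S\subseteq F(S)\subseteq F$ such that the weighting*
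$$\{(f,L_{F(S)}(f)):f\in S\}\ \longmapsto\ \prod_{f\in S}w_f$$
*is representable.*

*Proof.* Choose finite sets $F_1\subseteq F_2\subseteq\cdots$ with union $F$ such that $F\setminus F_{j-1}$ has weight at most $2^{-j^2-j}$ for all $j\ge2$. Let $\ell(f)$ be the least $j$ with $f\in F_j$. For $S\ne\emptyset$, let $F(S)=F_j$ with $j=\max(|S|,\max_{f\in S}\ell(f))$.

We apply Lemma 4.1 with $T_\nu=\emptyset$. Items are pairs $(f,j)$, stored with the label $L_{F_j}(f)$. Let $n=\nu_1+\nu_2$.

- If $\nu_2=0$, then $X^2_\nu$ is empty, and $X^1_\nu$ contains the pairs $(f,n)$ with $\ell(f)\le n$, with weight $w_f$.
- If $\nu_2>0$, then $j$ ranges over the integers greater than $n$. If $\ell(f)<j$, then $(f,j)$ lies in $X^1_\nu$ and has weight $w_f2^{-j\nu_2}$. If $\ell(f)=j$, then it lies in $X^2_\nu$ and has weight $w_f2^{j\nu_1}$.

The weight of $X^1_\nu$ is at most $\sum_fw_f$. Since $\nu_1<j$, the weight of $X^2_\nu$ is at most $\sum_{j\ge2}2^{j^2}2^{-j^2-j}\le1$.

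Restrict to the instances in which all items have the same $j$. Every nonempty $S$ now arises exactly once, with $F_j=F(S)$. The additional factors multiply to $2^{-j\nu_1\nu_2}2^{j\nu_1\nu_2}=1$. ∎

*Proof of Theorem 5.6.* Let $\Phi$ be an $\mathsf{FO}[\mathsf{Add}]$-view on a TI-PDB, prepared as above. By padding with zero maps, we may assume that all its tests have width $t$ and use a finite set $G$ of maps into one nontrivial ordered abelian group $\Gamma$.

For finite $F'\subseteq F$, let $A$ be the set of values $g(x)$, where $g\in G$ and $x$ is an argument of a fact in $F'$. There is a map $h\colon A\to\mathbb Z$ such that a sum of $t$ elements of $A$ is positive exactly if the sum of their images is. Indeed, this is a finite system of homogeneous linear inequalities with a solution in $\Gamma$. The divisible hull of $\Gamma$ is elementarily equivalent to $(\mathbb Q,<,+)$, so there is a rational solution, and hence an integer one.

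Choose $q$ with $|h|\le q$, and take the elements $e_i$ for $t$ and $2q$. Label $f$ with $e_{tq}$ and with $e_{h(g(x))+q}$ for each of its arguments $x$ and each $g\in G$. Then
$$g_1(x_1)+\dots+g_t(x_t)>0\iff\Sigma_t\bigl(e_{h(g_1(x_1))+q},\dots,e_{h(g_t(x_t))+q},e_{tq}\bigr).$$
By Lemma 5.7, the labelled PDB is in $\mathsf{FO}(\mathsf{TI})$. An $\mathsf{FO}[\mathcal R]$-view of it evaluates $\Phi$, and composing the views completes the proof. ∎

## 6 Views over Structured Universes

### 6.1 The Natural and the Rational Numbers

Let $\mathbb U$ be $\mathbb N$ or $\mathbb Q$. In $\mathsf{FO}[<,+]$ and $\mathsf{FO}[<,+,\times]$, the built-in relations are the equations and inequalities between terms formed with the listed operations.

**Theorem 6.1.** *Over $\mathbb N$ and over $\mathbb Q$,*
$$\mathsf{FO}(\mathsf{TI})=\mathsf{FO}[<](\mathsf{TI})\subsetneq\mathsf{FO}[<,+](\mathsf{TI})=\mathsf{FO}[\mathsf{Add}](\mathsf{TI})\subsetneq\mathsf{FO}[<,+,\times](\mathsf{TI}).$$

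*Proof.* The first equality follows from Theorem 5.1. Linear equations and inequalities are additive, and they form a summing set with $e_i=i$. So the second equality follows from Theorem 5.6. The inclusions are strict by Theorems 3.1 and 3.4. ∎

### 6.2 O-Minimal Structures

A structure $\mathcal M=(\mathbb U,<,\dots)$, densely ordered without endpoints, is *o-minimal* if every definable subset of $\mathbb U$ is a finite union of points and intervals [6]. Definability always allows parameters. We write $\mathsf{FO}[\mathcal M]$ for first-order logic with all definable relations of $\mathcal M$ built in.

A *group-interval* is an open interval with a definable partial addition that makes it isomorphic to an interval $(-a,a)$ of a divisible ordered abelian group. We use the following known results.

**Theorem 6.2.** *Let $\mathcal M$ be o-minimal.*

1. *If $\mathcal M$ defines no group-interval, then every definable relation is a Boolean combination of definable binary relations* ([13, 14]; see [7, Sections 1.2 and 4.1]).
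2. *If $\mathcal M$ expands an ordered group and defines no real closed field, then some elementary extension of $\mathcal M$ is a reduct of an ordered vector space over an ordered division ring, with parameters allowed* ([12, 14]).

We can now state the classification.

**Theorem 6.3.** *Let $\mathcal M$ be an o-minimal structure on the countable universe $\mathbb U$.*

1. *If $\mathcal M$ defines no group-interval, then $\mathsf{FO}[\mathcal M](\mathsf{TI})=\mathsf{FO}(\mathsf{TI})$.*
2. *If $\mathcal M$ defines a group-interval, then $\mathsf{FO}[\mathcal M](\mathsf{TI})\supseteq\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$. In particular, it contains a PDB that is not a generic view of any TI-PDB.*
3. *If $\mathcal M$ expands an ordered group and defines no real closed field, then $\mathsf{FO}[\mathcal M](\mathsf{TI})=\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$.*
4. *If $\mathcal M$ defines a real closed field, then $\mathsf{FO}[\mathcal M](\mathsf{TI})\supsetneq\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$.*

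*Proof.* (1) By cell decomposition [6, Chapter 3], a definable binary relation is a Boolean combination of comparisons of $x$ with constants and of $y$ with unary functions of $x$. So it is order-like. Apply Theorems 6.2(1) and 5.1.

(2) In a group-interval, the relation $y_1+\dots+y_t>z$ is definable. Given $q\ge1$, choose a positive element $b$ of the interval and let $e_i=i\cdot b/(tq)$. All required sums stay in the interval. So the definable relations are summing, and Theorems 5.6 and 3.1 apply.

(3) Ordered vector spaces have quantifier elimination [6, Chapter 1]. By Theorem 6.2(2), every definable relation of $\mathcal M$ is thus a Boolean combination of conditions $\lambda_1x_1+\dots+\lambda_kx_k+c>0$, evaluated in the vector space. These are tests, which gives one inclusion. The other follows from (2), because an o-minimal ordered group is abelian and divisible.

(4) The field contains a copy of $\mathbb N$, and its inner product is definable. Storing numbers as field elements gives $\mathcal D_{\rm prod}\in\mathsf{FO}[\mathcal M](\mathsf{TI})$. By Theorem 3.4, this PDB lies outside $\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$. Hence case (1) cannot apply, and (2) provides the inclusion. ∎

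## 7 Concluding Remarks

The class $\mathsf{FO}(\mathsf{TI})$ does not change when the universe is ordered. Every membership and non-membership result about it therefore holds for $\mathsf{FO}[<]$-views as well. This robustness covers all tests of width two and fails for a single equation with three summands. Among countable o-minimal structures, no class lies strictly between $\mathsf{FO}(\mathsf{TI})$ and $\mathsf{FO}[\mathsf{Add}](\mathsf{TI})$.

Theorem 6.3 does not identify every class exactly. For structures that define a group-interval but neither expand an ordered group nor define a field, we have proved only the lower bound in (2). We have also not compared different structures that define fields. Finally, our results concern exact representations of countable PDBs, and the constructions depend on the given marginal probabilities. Effective versions and extensions to continuous distributions are natural next steps.
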